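# Planning under Learned Matched Dynamics: Sharp Data Complexity and a Half-Dimension Gain from Underactuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction-based controller with disturbance estimation can track a plan made with a poor model, so the model affects only the cost of the motion. This paper determines how many exact readings of a Lipschitz matched uncertainty bring the expected cost within $\varepsilon$ of optimal for every task announced after learning. Plans are assumed to be executed exactly. Tasks have a bounded horizon, quadratic control cost, and state costs with a fixed, sufficiently large Lipschitz bound. Consider any bounded Lipschitz control-affine system of dimension $n\ge3$, with a uniformly full-rank input matrix and an uncertainty that varies within a convex body $\mathcal X$. For randomized learners the answer is, up to constant factors,

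$$\varepsilon^{-n}\int_{\mathcal X}\frac{dx}{1+\sigma(x)/\sqrt\varepsilon},$$

where $\sigma(x)$ is the least speed at which the system can pass through $x$. Deterministic learners need order $\varepsilon^{-n}$ readings, as many as a uniformly accurate model does. Randomization thus gains nothing for fully actuated systems. It gains exactly half a dimension for $C^1$ systems with a strong control contraction metric and at least two unactuated directions.

**Index Terms:** machine learning for control; trajectory planning; underactuated systems; sample complexity.

## I. Introduction

Learning-based control often separates planning from tracking. In the architecture of Zhao, Guo, Cheng, Gahlawat, Kang and Hovakimyan [1], a learned model of a matched uncertainty is passed to a planner. The plan is then tracked using a control contraction metric (CCM) [2] and a disturbance estimator. Under their conditions, the tracking bound does not depend on the quality of the model, and the estimator reads the uncertainty along every executed trajectory.

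The benefit of learning for planning is studied in [1] by simulation. A model trained on nine exploration flights raises the cost of some tasks, while a model trained on data generated from the true uncertainty lowers all the costs. This leaves a basic question: *how much data does near-optimal planning need in this architecture?* Model quality is measured in [1] by a uniform error bound, and uniform accuracy $\varepsilon$ takes order $\varepsilon^{-n}$ readings in dimension $n$. We show that planning can take fewer, and that the saving is determined by how slowly the system can move.

### A. Related Work

*Learning to control deterministic systems* is usually analyzed through pointwise confidence bounds. For discrete-time Lipschitz systems, Yang, Ni and Wang [3] prove upper and lower regret bounds governed by covering and packing numbers. In continuous time, [4], [5] give upper bounds for calibrated statistical models such as Gaussian processes. Collecting data before the task is known is the reward-free protocol of [6].

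*Decision-aware model learning* fits a model for its use in planning [8], [9]. For parametric systems, Wagenmaker, Shi and Jamieson [7] show that exploring for a given task can be much cheaper than learning a uniformly good model. The saving proved here is in the exponent of a nonparametric rate, and it holds for all tasks at once.

*Randomized sampling* does not improve the rate of uniform recovery of Lipschitz functions, but it does improve the rate of integration [10]. It also helps in dynamic programming with transition densities [11] and in solving a single differential equation [12]. The closest method to ours is the multilevel Monte Carlo algorithm of Heinrich and Sindambiwe [13] for integrals that depend on a finite-dimensional parameter. We use their multilevel idea, standard chaining [15], and Bakhvalov's method of random bumps (see [10]). Here the integrals range over an infinite-dimensional family of trajectories, which may slow down or stop. In addition, the lower bound must apply to the quality of a decision.

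*Statement of Contributions*: In the setting of Section II, for $n\ge3$ and a sufficiently large Lipschitz bound on the state costs, we determine the randomized and deterministic numbers of readings up to constant factors (Theorem 1). The upper bound uses nonadaptive readings and one Lipschitz model for all tasks. The lower bound covers all adaptive learners and all planners. Under a strong CCM, the answer reduces to three cases according to the degree of underactuation (Corollary 1).

We also count whole exploration flights (Theorem 2). For $n\ge4$, a constant input matrix, enough input authority and a thin set of near-equilibria, the exponents are $n-\frac32$ with randomization and $n-1$ without it. We know of no earlier result that gives these rates.

The formula has a simple interpretation. With bounded acceleration, a trajectory needs time about $\sqrt\varepsilon$ to swerve by $\varepsilon$. In that time it crosses at least about $1+\sigma/\sqrt\varepsilon$ cells of size $\varepsilon$. Reading about one of them, at random, turns out to be necessary and sufficient.

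*Notations.* The Euclidean norm is $|\cdot|$, a closed ball is $\mathbb B(x,r)$, and $e_1$ is the first coordinate vector of $\mathbb R^m$. We write $B^\dagger$ for the pseudoinverse, $\langle X\rangle=X+X^\top$, and $\partial_fM$ for the derivative of $M$ along $f$. Positive constants $c,C$ may change between occurrences. They depend on the fixed problem data, including $n$, but not on the accuracy, the mesh size, the task or the particular uncertainty. The relation $a\asymp b$ means $cb\le a\le Cb$.

## II. Preliminaries and Problem Setting

The plant is

$$\dot x=f(x)+B(x)\big(u+d(x)\big),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

where $1\le m\le n$, the functions $f$ and $B$ are known, and $d$ is unknown.

**Assumption 1.** The functions $f$ and $B$ are bounded and Lipschitz on $\mathbb R^n$, and $B^\top B\ge\beta^2I$ for some $\beta>0$. The set $\mathcal X\subset\mathbb R^n$ is compact and convex, with nonempty interior.

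**Assumption 2.** For known $L_d,b_d>0$, the uncertainty belongs to the class $\mathcal D$ of $L_d$-Lipschitz maps $d:\mathbb R^n\to\mathbb R^m$ that satisfy $|d|\le b_d$ and are constant outside $\mathcal X$.

*Remark 1.* The two bounds on $d$ are those of [1]. Constancy outside $\mathcal X$ confines the learning problem to $\mathcal X$ without constraining the state. The class $\mathcal D$ is compact in the uniform norm.

Define the bounded Lipschitz functions

$$v_0=-B^\dagger f,\qquad F=f+Bv_0,\qquad \sigma=|F|.$$

The vector $F(x)$ is orthogonal to the range of $B(x)$, so $\sigma(x)=\min_v|f(x)+B(x)v|$ is the *least speed* at $x$. Put

$$\mathcal E_r=\{x\in\mathcal X:\sigma(x)\le r\},\qquad \Phi(h)=h^{-n}\int_{\mathcal X}\frac{dx}{1+\sigma(x)/\sqrt h}.$$

Thus $\mathcal E_0$ consists of the states at which the plant can be held at rest. Directly from the definition,

$$(\varepsilon/h)^{n}\,\Phi(\varepsilon)\le\Phi(h)\le(\varepsilon/h)^{n-1/2}\,\Phi(\varepsilon)\qquad(h\ge\varepsilon). \tag{2}$$

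### A. Planning with Learned Dynamics

A *plan* is a pair $(x,v)$ on an interval $[0,T]$, with $v\in L^2$ and $\dot x=f(x)+B(x)v$. Since the uncertainty is matched, every model has the same feasible state trajectories. A model $\hat d$ predicts that the plan needs the input $v-\hat d(x)$. The unique input that executes it on (1) is $v-d(x)$.

Fix $\Lambda>0$. A *task* consists of an initial state $x_0\in\mathcal X$, a horizon $T\in(0,1]$, and costs $\ell(t,x)$ and $\ell_T(x)$ that are $\Lambda$-Lipschitz in $x$. We require that $\ell$ be measurable in $t$ and that $\ell(\cdot,x_0)$ be bounded. A plan starting at $x_0$ has cost

$$J_d(x,v)=\int_0^T\big(|v-d(x)|^2+\ell(t,x)\big)\,dt+\ell_T(x(T)). \tag{3}$$

Its *excess cost* is $J_d(x,v)-\inf J_d$.

*Remark 2.* The tracking bound of [1, Theorem 1] vanishes when the plant starts on the plan. The estimation error of [1, Lemma 3] can be made arbitrarily small after one sampling interval. These results motivate exact execution and exact readings as our model, but the proofs below do not use them.

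### B. Problem Setting

A *learner* first observes $d$, choosing each observation adaptively and possibly at random. It then receives a task and returns a plan. We consider two kinds of observation.

1. A *reading* reveals $d(y)$ at a chosen point $y$.
2. A *flight* reveals $d$ along the whole trajectory of a chosen plan. This plan may start anywhere, lasts at most one time unit, and satisfies $|v|\le V_f$ for a fixed $V_f$.

Let $N^{\rm ran}(\varepsilon)$ be the least number of readings with which some learner has expected excess cost at most $\varepsilon$ for every $d\in\mathcal D$ and every task. Let $N^{\rm det}(\varepsilon)$ be the same number for deterministic learners. Define $K^{\rm ran}(\varepsilon)$ and $K^{\rm det}(\varepsilon)$ in the same way for flights. Computation is not counted.

### C. Regularity of Optimal Plans

**Lemma 1.** *There is a constant $V$ such that, for every $d\in\mathcal D$ and every task, $J_d$ has a minimizer. Every minimizer satisfies $|v|\le V$ and $\operatorname{Lip}(v)\le V$, after a change on a null set.*

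*Proof.* In terms of $u=v-d(x)$, the dynamics are $\dot x=f_d(x)+B(x)u$. Here $f_d=f+Bd$ is bounded and Lipschitz, uniformly in $d$. By Grönwall's inequality, the trajectory is within $C\|u\|_{L^2}$ of the trajectory for $u=0$. Its cost therefore exceeds the cost of $u=0$ by at least $\|u\|_{L^2}^2-C\|u\|_{L^2}$.

A minimizing sequence is thus bounded in $L^2$. Along a subsequence, the inputs converge weakly and the trajectories converge uniformly. The limit is a minimizer, because the dynamics are affine and the running cost is convex in $u$. Every minimizer has $\|u\|_{L^2}\le C$.

The nonsmooth maximum principle [14, Theorem 22.26] applies when the data are Lipschitz in $x$ with a constant that is integrable along the minimizer. Here that constant is $C(1+|u|)$. Let $\mathcal H=p^\top(f_d+Bu)-|u|^2-\ell$. As the endpoint is free, the principle gives an absolutely continuous $p$ with $|p(T)|\le\Lambda$. Almost everywhere, $u$ maximizes $\mathcal H$ and $-\dot p$ lies in the generalized gradient of $\mathcal H$ in $x$. Hence

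$$u=\tfrac12B(x)^\top p,\qquad |\dot p|\le C(1+|u|)|p|+\Lambda .$$

Grönwall's inequality bounds $p$, and hence $u$, $\dot x$ and $\dot p$. Thus $v=\frac12B(x)^\top p+d(x)$ is bounded and Lipschitz. ∎

Let $\Gamma$ be the set of plans on $[0,1]$ with $x(0)\in\mathcal X$, $|v|\le V$ and $\operatorname{Lip}(v)\le V$. Shorter plans are extended by holding $v$ constant. On $\Gamma$, the quantities $|x|$, $|\dot x|$ and $\operatorname{Lip}(\dot x)$ are at most $C$. For a continuous scalar function $g$, define

$$\|g\|_\Gamma=\sup_{(x,v)\in\Gamma}\ \sup_{0\le t\le1}\Big|\int_0^tg(x(s))\,ds\Big|.$$

Write $g_0[d]=|d|^2$ and $g_i[d]=d_i$ for $1\le i\le m$, and set

$$\operatorname{err}(\hat d,d)=\sum_{i=0}^m\big\|g_i[\hat d]-g_i[d]\big\|_\Gamma .$$

**Lemma 2.** *Let $d,\hat d\in\mathcal D$. For every task, $|J_d-J_{\hat d}|\le C\operatorname{err}(\hat d,d)$ on $\Gamma$. Every minimizer of $J_{\hat d}$ has excess cost at most $C\operatorname{err}(\hat d,d)$.*

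*Proof.* The difference of the costs is the integral of $|d|^2-|\hat d|^2-2v^\top(d-\hat d)$ along the plan. Integration by parts gives $|\int_0^Tv_i\,g(x)\,dt|\le2V\|g\|_\Gamma$, which proves the first claim. By Lemma 1, the minimizers of both costs lie in $\Gamma$. The second claim follows. ∎

## III. Data Complexity of Planning under Learned Dynamics

Assumptions 1 and 2 hold throughout this section. We first construct the learners and then prove that they cannot be improved.

### A. Random Thinning along Trajectories

The next lemma shows that most terms of a sum of small localized functions can be discarded at random, with little effect on any trajectory integral.

**Lemma 3.** *Let $0<h\le1$. Consider finitely many functions $\psi_y:\mathbb R^n\to\mathbb R$, closed sets $U_y$, and numbers $\pi_y\in[\sqrt h/C_0,1]$ with the following properties.*

*(a) We have $|\psi_y|\le C_0h$ and $\operatorname{Lip}(\psi_y)\le C_0$. The set $U_y$ contains the $h$-neighborhood of the support of $\psi_y$, and each point lies in at most $C_0$ of the sets $U_y$.*

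*(b) If $\pi_y<1$, then during any interval of length at most $h^{1/4}$, each trajectory in $\Gamma$ spends time at most $C_0\pi_y\sqrt h$ in $U_y$.*

*For $Q\ge1$, let $\chi_y$ be independent Bernoulli variables with means $P_y=\min\{1,Q\pi_y\}$. Then*

$$\mathbb E\Big\|\sum_y\Big(\frac{\chi_y}{P_y}-1\Big)\psi_y\Big\|_\Gamma\le\frac{Ch}{\sqrt Q},$$

*where $C$ depends only on $C_0$ and the problem data.*

*Proof.* Terms with $P_y=1$ vanish, so assume $P_y=Q\pi_y<1$ for all $y$. Divide $[0,1]$ into $\lceil h^{-1/4}\rceil$ equal blocks, and fix a block $I$ with left endpoint $t_0$. Let $\Theta$ be the set of pairs $\theta=(x|_I,t)$, where $x$ is a trajectory in $\Gamma$ and $t\in I$. Give $\Theta$ the metric $h^{-1}\max\{\sup_I|x-x'|,\,|t-t'|\}$, and put

$$a_y(\theta)=\int_{t_0}^t\psi_y(x(s))\,ds,\qquad Z_\theta=\sum_y\Big(\frac{\chi_y}{P_y}-1\Big)a_y(\theta).$$

*Covering numbers.* Let $0<\eta\le1$. Sample $x$ on a uniform grid in $I$ with spacing of order $\sqrt{\eta h}$, and round the values to a lattice of mesh $c\eta h$. With suitable constants, two curves with the same rounded values are within $\eta h$ of each other. Second differences of the samples are $O(\eta h)$. Hence each rounded value after the first two has at most $C$ possibilities, given its predecessors. Discretizing $t$ as well gives an $\eta$-net $\Theta_\eta\subset\Theta$ with

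$$\log(2\,\#\Theta_\eta)\le\frac{Ch^{1/4}}{\sqrt{\eta h}}+C\log\frac2{\eta h}\le Ch^{-1/4}\eta^{-1/2}. \tag{4}$$

*Increments.* Let $\theta,\theta'$ be within distance $\eta$, and put $D_y=a_y(\theta)-a_y(\theta')$. By (a),

$$|D_y|\le C_0\eta h\int_I\mathbf 1_{U_y}(x(s))\,ds+C_0h\,\Big|\int_t^{t'}\mathbf 1_{U_y}(x'(s))\,ds\Big|.$$

Property (b) and $\pi_y\ge\sqrt h/C_0$ give $|D_y|\le C\eta h^{3/2}\pi_y$. Bounded overlap gives $\sum_y|D_y|\le C\eta h^{5/4}$. Thus $Z_\theta-Z_{\theta'}$ is a sum of independent centered variables. Each is bounded by $b$, and their total variance is at most $\sum_yD_y^2/P_y\le w$, where

$$b=C\eta h^{3/2}/Q,\qquad w=C\eta^2h^{11/4}/Q.$$

The same bounds with $\eta=1$ hold for $Z_\theta$ itself.

*Chaining.* By Bernstein's inequality, the expected maximum absolute value of $k$ such sums is at most $C(\sqrt{w\log2k}+b\log2k)$; see [15, Section 2.2]. For dyadic $\eta\le1$, link each point of $\Theta_{\eta/2}$ to a nearest point of $\Theta_\eta$. By (4), the expected largest increment over these links is at most

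$$Ch^{5/4}\big(\eta^{3/4}Q^{-1/2}+\eta^{1/2}Q^{-1}\big).$$

Sum over $\eta$ and add the maximum over $\Theta_1$. Since $Z$ is continuous, $\mathbb E\sup_\Theta|Z_\theta|\le Ch^{5/4}Q^{-1/2}$. There are at most $2h^{-1/4}$ blocks, and adding their contributions proves the lemma. ∎

### B. Learning from Readings and from Flights

In this subsection, $\varepsilon\le\frac12$ is a power of two.

**Lemma 4.** *Let $n\ge3$. There is a random set of at most $C\Phi(\varepsilon)$ points, with a law independent of $d$, whose readings determine a model $\hat d\in\mathcal D$ with $\mathbb E\operatorname{err}(\hat d,d)\le C\varepsilon$. A deterministic set of $C\varepsilon^{-n}$ points achieves the same error.*

*Proof.* One reading gives the value of $d$ outside $\mathcal X$. Let $g$ be one of the functions $g_i[d]$ minus its value there. Then $g$ is $C$-Lipschitz and vanishes outside $\mathcal X$.

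Let $I_h$ denote multilinear interpolation on $h\mathbb Z^n$, with hat functions $H_{h,y}$. We have $|g-I_hg|\le Ch$ and $I_hI_{2h}=I_{2h}$. Therefore

$$I_\varepsilon g=I_1g+\sum_h\sum_{y\in h\mathbb Z^n}\psi_{h,y},\qquad \psi_{h,y}=\big(g(y)-I_{2h}g(y)\big)H_{h,y}, \tag{5}$$

where $h$ ranges over $\varepsilon,2\varepsilon,\dots,\frac12$. Only nodes within $2\sqrt n\,h$ of $\mathcal X$ contribute, and we keep only these. Each $\psi_{h,y}$ is determined by at most $2^n+1$ readings. Property (a) of Lemma 3 holds with $U_y=\mathbb B(y,(\sqrt n+1)h)$.

To check (b), suppose a trajectory in $\Gamma$ lies in $U_y$ at times $t_1<t_2\le t_1+h^{1/4}$. Between these times it deviates from its chord by at most $C(t_2-t_1)^2$, so it stays within $C\sqrt h$ of $y$. If $\sigma(y)>0$, the unit vector $w=F(y)/\sigma(y)$ satisfies $w^\top B(y)=0$ and $w^\top f(y)=\sigma(y)$. Hence, for a constant $C_1$,

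$$w^\top\dot x\ge\sigma(y)-\tfrac12C_1\sqrt h\quad\text{on }[t_1,t_2].$$

When $\sigma(y)>C_1\sqrt h$, this forces $t_2-t_1\le Ch/\sigma(y)$. So (b) holds with

$$\pi_{h,y}=\min\{1,\,C_1\sqrt h/\sigma(y)\}.$$

At level $h$, take $Q_h=(h/\varepsilon)^{9/4}$ and select nodes as in Lemma 3, using the same selection for all $i$. Define

$$\tilde g=I_1g+\sum_h\sum_y\frac{\chi_{h,y}}{P_{h,y}}\,\psi_{h,y}.$$

Lemma 3 gives

$$\mathbb E\|g-\tilde g\|_\Gamma\le C\varepsilon+C\sum_hh\,(h/\varepsilon)^{-9/8}\le C\varepsilon. \tag{6}$$

We next count the readings. By convexity, each set $\mathcal X\cap\mathbb B(y,3\sqrt n\,h)$ has volume at least $ch^n$. These sets have bounded overlap, and $\sqrt h+\sigma\le C(\sqrt h+\sigma(y))$ on the set belonging to $y$. Hence $\sum_y\pi_{h,y}\le C\Phi(h)$. By (2), the expected number of readings is at most

$$C+C\sum_hQ_h\Phi(h)\le C+C\Phi(\varepsilon)\sum_h(h/\varepsilon)^{11/4-n}\le C\Phi(\varepsilon),$$

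because $n\ge3$. Now condition on the number of readings being at most twice its expectation. This event has probability at least $\frac12$, so the bound (6) at most doubles.

Finally, restore the subtracted constants to obtain estimates $\tilde g_i$ of $g_i[d]$, and choose

$$\hat d\in\operatorname*{argmin}_{d'\in\mathcal D}\ \sum_{i=0}^m\big\|g_i[d']-\tilde g_i\big\|_\Gamma. \tag{7}$$

Since $d$ is a candidate in (7), we have $\operatorname{err}(\hat d,d)\le2\sum_i\|g_i[d]-\tilde g_i\|_\Gamma$. This proves the randomized claim. For the deterministic claim, take $\tilde g=I_\varepsilon g$. ∎

For flights, we replace grid points by fast trajectories that optimal plans must cross.

**Lemma 5.** *Suppose that $n\ge4$, that $B$ is constant, and that*

$$\operatorname{vol}\mathcal E_r\le Cr^3\qquad(r>0). \tag{8}$$

*There is a constant $V_0$ such that, if $V_f\ge V_0$, then $C\varepsilon^{-(n-3/2)}$ nonadaptive random flights determine a model $\hat d\in\mathcal D$ with $\mathbb E\operatorname{err}(\hat d,d)\le C\varepsilon$. Deterministically, $C\varepsilon^{-(n-1)}$ flights suffice.*

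*Proof.* Put $b=Be_1$ and $W=f+V_0b$. Choose $V_0$ so large that $b^\top W\ge1$ everywhere and $\frac12\inf|W|\ge\sup_\Gamma|\dot x|+\sup\sigma$. Every trajectory in $\Gamma$ then satisfies

$$|\dot x-\alpha W(x)|\ge\sigma(x)/2\qquad\text{for all }\alpha\in\mathbb R. \tag{9}$$

For $|\alpha|\le\frac12$, this holds because the component orthogonal to the range of $B$ is $(1-\alpha)F(x)$. For $|\alpha|>\frac12$, it follows from the choice of $V_0$.

Let $\Psi(s,z)$ be the time-$s$ flow of $W$ from $z\in b^\perp\cong\mathbb R^{n-1}$. Every flow line crosses $b^\perp$ exactly once. Since $b^\top W\ge1$, the crossing time is locally Lipschitz in the starting point. Thus $\Psi$ is a homeomorphism onto $\mathbb R^n$, and both $\Psi$ and $\Psi^{-1}$ are Lipschitz on bounded sets. At most $C$ flights cover the part of one flow line that lies in $\mathcal X$.

Apply (5) to $g\circ\Psi$, interpolating in $z$ only, and transport the terms back by $\Psi$. Each resulting function $\psi_{h,y}$, with $y\in h\mathbb Z^{n-1}$, is determined by at most $C$ flights. It is $C$-Lipschitz and bounded by $Ch$. Its support lies within $Ch$ of both $\mathcal X$ and the line $\Psi(\mathbb R,y)$. Let $U_y$ consist of the points within $(C+1)h$ of both, and discard the indices with $U_y=\emptyset$. Property (a) of Lemma 3 holds. Put $\sigma_y=\min_{U_y}\sigma$.

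Suppose a trajectory in $\Gamma$ lies in $U_y$ at times $t_1$ and $t_2=t_1+\tau$, where $0<\tau\le h^{1/4}$. Then $x(t_j)=\Psi(s_j,y)+O(h)$ for some $s_1,s_2$. Taking components along $b$ gives $|s_2-s_1|\le C(\tau+h)$. Expanding both curves to first order yields

$$\big|\tau\dot x(t_1)-(s_2-s_1)W(x(t_1))\big|\le C(h+\tau^2).$$

By (9), $\tau\sigma_y\le C(h+\tau h^{1/4})$. So there is $C_2\ge1$ such that $\tau\le Ch/\sigma_y$ whenever $\sigma_y>C_2h^{1/4}$. Property (b) holds with $\pi_{h,y}=\sqrt h/\sigma_y$ for these indices and $\pi_{h,y}=1$ for the others.

It remains to count the flights. Let $h\le r\le C$. If $\sigma_y\le r$, the line $\Psi(\mathbb R,y)$ passes within $Ch$ of $\mathcal E_{Cr}$. Take a maximal $r$-separated subset of $\mathcal E_{Cr}$. The balls of radius $r/3$ around its points are disjoint. By convexity, each meets $\mathcal X$ in a subset of $\mathcal E_{C'r}$ of volume at least $cr^n$. By (8), there are at most $Cr^{3-n}$ such points. A ball of radius $Cr$ around one of them meets at most $C(r/h)^{n-1}$ of the lines. Hence

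$$\#\{y:\sigma_y\le r\}\le Cr^2h^{1-n}.$$

Apply this at $r=C_2h^{1/4}$ and at its dyadic multiples up to order one. We obtain $\sum_y\pi_{h,y}\le Ch^{3/2-n}$. With the same $Q_h$ as before, the expected number of flights is at most

$$C\varepsilon^{3/2-n}\sum_h(h/\varepsilon)^{15/4-n}\le C\varepsilon^{3/2-n}.$$

The error bound (6), the conditioning and the fit (7) are unchanged. For the deterministic claim, fly all the lines needed for interpolation at mesh $\varepsilon$. ∎

### C. Tasks That Expose Missing Data

The hard tasks are built around the slowest trajectories of the system. Let $\bar x_y$ solve $\dot x=F(x)$ with $x(0)=y$, and let $\mathcal A_y=\bar x_y([0,T])$. For small $T$, Grönwall's inequality gives $|F(\bar x_y(t))-F(y)|\le\sigma(y)/10$ when $|t|\le T$. Hence

$$0.9\,\sigma(y)|t-s|\le|\bar x_y(t)-\bar x_y(s)|\le1.1\,\sigma(y)|t-s|\qquad(|s|,|t|\le T). \tag{10}$$

A vector $w$ in the range of $B(\bar x_y(t))$ is orthogonal to $F(\bar x_y(t))$. It therefore satisfies $|w^\top(\bar x_y(t)-\bar x_y(s))|\le\frac29|w|\,|\bar x_y(t)-\bar x_y(s)|$, and so

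$$\operatorname{dist}(\bar x_y(t)+w,\ \mathcal A_y)\ge|w|/2 . \tag{11}$$

Call $g:\mathbb R^n\to[-h,h]$ *admissible* if it is 1-Lipschitz and vanishes outside $\mathcal X$. For $e\in\{e_1,-e_1\}$ and small $h$, the map

$$d_g=-\big(b_d/2+L_dg\big)e$$

then belongs to $\mathcal D$.

**Lemma 6.** *There are positive constants $\gamma,\mu_0,\mu_1,\Lambda_0$ and $R\ge\max\{1,\mu_1/\gamma\}$ for which the following holds, for every sufficiently small $T$ and then for all sufficiently small $h$. Let $y\in\mathcal X$ satisfy $e^\top v_0(y)\ge0$. There are a task $q_y$, with initial state $y$, horizon $T$ and Lipschitz bound $\Lambda_0$, and a function $\mu:[0,T]\to[\mu_0,\mu_1]$, with these properties for every admissible $g$.*

*(i) Every plan satisfies*

$$J_{d_g}\ge\int_0^T\big(\gamma|x-\bar x_y|+\mu\,g(x)\big)\,dt-L_d^2h^2.$$

*(ii) Suppose $g(x)=0$ whenever $h\le\operatorname{dist}(x,\mathcal A_y)\le Rh$. Divide $[0,T]$ into equal slots of length $\delta\ge R\sqrt h$, and let $S$ be a union of slots. Then some plan satisfies $|x-\bar x_y|\le h/4$ outside $S$ and*

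$$J_{d_g}\le\frac{\mu_0hT}{25}+\int_{[0,T]\setminus S}\mu\,g(x)\,dt.$$

*Proof.* Write $\bar x=\bar x_y$, and define the Lipschitz functions of time

$$\bar v=v_0(\bar x),\qquad \bar u=\bar v+\tfrac12b_de,\qquad p=2B^\dagger(\bar x)^\top\bar u,\qquad \mu=2L_d\,e^\top\bar u.$$

For small $T$ we have $e^\top\bar u\ge b_d/4$. We may thus take $\mu_0=L_db_d/2$ and a uniform upper bound $\mu_1$. Put $\xi=x-\bar x$ and $\nu=v-\bar v$. Then

$$\dot\xi=G(t,x)+B(x)\nu,\qquad G(t,x)=f(x)-f(\bar x)+\big(B(x)-B(\bar x)\big)\bar v.$$

For a constant $\gamma\le1$ chosen below, define $q_y$ by

$$\ell(t,x)=\dot p^\top\xi+p^\top G(t,x)+\gamma|\xi|-|\bar u|^2,\qquad \ell_T(x)=-p(T)^\top\big(x-\bar x(T)\big).$$

These costs have a uniform Lipschitz bound $\Lambda_0$. Integrating $\frac d{dt}(p^\top\xi)$, and using $\xi(0)=0$ and $p^\top B(\bar x)=2\bar u^\top$, gives

$$J_{d_g}=\int_0^T\Big(|\nu+L_dg(x)e|^2+\gamma|\xi|+\mu g(x)-p^\top\big(B(x)-B(\bar x)\big)\nu\Big)dt. \tag{12}$$

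Grönwall's inequality gives $\sup|\xi|\le C\|\nu\|_{L^1}$. The integral of the last term in (12) is therefore at most $CT\|\nu\|_{L^2}^2\le\frac12\|\nu\|_{L^2}^2$ in absolute value. The first term lies between $\frac12|\nu|^2-L_d^2h^2$ and $2|\nu|^2+2L_d^2h^2$. This proves (i), and also

$$J_{d_g}\le\int_0^T\big(3|\nu|^2+\gamma|\xi|+\mu g(x)\big)\,dt+2L_d^2h^2. \tag{13}$$

For (ii), set

$$\kappa=\frac{\mu_0}{100},\qquad A_0=1+\frac{4\sup|B|}{\beta},\qquad \gamma=\min\Big\{1,\frac\kappa{A_0}\Big\},\qquad \theta=\frac\kappa{2\mu_1}.$$

Choose $R\ge\max\{A_0,\mu_1/\gamma\}$ with $96/(\beta^2\theta R^2)\le\kappa$.

Let $a(t)$ vanish outside $S$. On each slot of $S$, let it rise linearly from $0$ to $4h/\beta$ in time $\theta\delta$, remain there, and fall linearly to $0$ during the last $\theta\delta$. For small $h$ we have $|\dot a|\le1$. Use the input $\nu=\dot a\,e_1$, and put $r=\xi-aB(\bar x)e_1$. Then

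$$\dot r=G+\dot a\big(B(x)-B(\bar x)\big)e_1-a\,\tfrac d{dt}B(\bar x)e_1 .$$

Thus $|\dot r|\le C(|r|+h)$, with $C$ depending only on $f$ and $B$. For small $T$, it follows that $|r|\le h/4$.

Consequently $|\xi|\le h/4$ outside $S$, and $|\xi|\le A_0h\le Rh$ throughout. Where $a=4h/\beta$, inequality (11) gives $\operatorname{dist}(x,\mathcal A_y)\ge2h-h/4$, so $g(x)=0$. Apart from the integral of $\mu g$ outside $S$, four contributions to (13) remain:

- the energy, $3\|\nu\|_{L^2}^2\le96hT/(\beta^2\theta R^2)$;
- the penalty, at most $\gamma A_0hT$;
- the integral of $\mu g$ over the ramps, at most $2\theta\mu_1hT$;
- the term $2L_d^2h^2$.

For small $h$, each is at most $\kappa hT$. This proves (ii). ∎

**Lemma 7.** *If $\Lambda\ge\Lambda_0$, then for small $\varepsilon$,*

$$N^{\rm ran}(\varepsilon)\ge c\,\Phi(\varepsilon),\qquad K^{\rm ran}(\varepsilon)\ge c\,\varepsilon\,\Phi(\varepsilon).$$

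*Proof.* Translate coordinates so that $\mathbb B(0,r_0)\subset\mathcal X$ for some $r_0>0$. We fix a small $T$ and then take $h$ small.

*Step 1: starting points.* Put $\rho=\sqrt h+\sigma$ and

$$\mathcal G=\{y:\ \mathbb B(y,2T\sigma(y)+h)\subset\mathcal X,\ \ e^\top v_0(y)\ge0\}.$$

We claim that for one of the two choices of $e$,

$$\int_{\mathcal G}\rho^{-1}\ge2^{-n-2}\int_{\mathcal X}\rho^{-1}. \tag{14}$$

Consider the map $\Xi(x)=(1-c_1\rho(x))x$ on $\mathcal X$. Choose $c_1>0$, independent of $T$ and of $h\le1$, so that $c_1\rho\le1$, $\operatorname{Lip}(\Xi-\mathrm{id})\le\frac12$ and $\rho\circ\Xi\le2\rho$. Then $\Xi$ is injective, and its Jacobian is at least $2^{-n}$ almost everywhere.

By convexity, $\mathbb B(\Xi(x),c_1r_0\rho(x))\subset\mathcal X$. If $4T+\sqrt h\le c_1r_0$, every point $\Xi(x)$ therefore meets the first condition defining $\mathcal G$. A change of variables gives $\int_{\Xi(\mathcal X)}\rho^{-1}\ge2^{-n-1}\int_{\mathcal X}\rho^{-1}$. One choice of $e$ retains at least half of this integral, which proves (14).

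*Step 2: disjoint arcs.* Choose a maximal family of points $y_j\in\mathcal G$ whose arcs $\mathcal A_{y_j}$ are more than $4Rh$ apart. This family is finite. Write $\bar x_j=\bar x_{y_j}$ and $\sigma_j=\sigma(y_j)$, and let

$$k_j=\max\Big\{1,\ \Big\lfloor\frac{T\sigma_j}{10R\,(h+\sigma_j\sqrt h)}\Big\rfloor\Big\}.$$

By maximality, each $y\in\mathcal G$ satisfies $|\bar x_y(t)-\bar x_j(t')|\le4Rh$ for some $j$ and some $t,t'\in[0,T]$. Flowing backward for time $t$ shows that $y$ is within $Ch$ of $\bar x_j([-T,T])$. This neighborhood has volume at most $Ch^{n-1}(h+\sigma_j)$, and on it $\rho\ge c(\sqrt h+\sigma_j)$. Together with (14), this gives

$$\Phi(h)\le C\sum_j\frac{h+\sigma_j}{h+\sigma_j\sqrt h}\le C\sum_jk_j. \tag{15}$$

*Step 3: a random uncertainty.* For arc $j$, divide $[0,T]$ into $k_j$ slots of length $\delta_j=T/k_j$. We have $\delta_j\ge R\sqrt h$, and $\sigma_j\delta_j\ge10Rh$ if $k_j\ge2$. Let $\mathcal C_{ji}$ be the image under $\bar x_j$ of the middle third of slot $i$. Define

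$$\phi_{ji}=\big(h-\operatorname{dist}(\cdot,\mathcal C_{ji})\big)_+,\qquad g=\sum_{j,i}\omega_{ji}\phi_{ji},$$

where the $\omega_{ji}$ are independent uniform signs.

If $t$ lies in slot $i$, then (10) and the separation of the arcs put $\bar x_j(t)$ at least $3Rh$ from every other set $\mathcal C_{j'i'}$. Hence the supports of the bumps are at least $h$ apart, and

$$g=\omega_{ji}\phi_{ji}\quad\text{on }\mathbb B(\bar x_j(t),Rh). \tag{16}$$

The function $g$ is admissible, and it meets the hypothesis of Lemma 6(ii) for every arc.

*Step 4: the optimal cost.* For task $q_{y_j}$, apply Lemma 6(ii) with $S$ equal to the union of the slots that have positive sign. In each other slot, $g(x)\le0$ throughout, and $g(x)\le-3h/4$ during the middle third. Therefore

$$\mathbb E\min J_{d_g}\le\Big(\frac1{25}-\frac18\Big)\mu_0hT\le-\frac{\mu_0hT}{12}. \tag{17}$$

*Step 5: the learner's cost.* Whenever an observation meets the support of a bump, reveal the sign of that bump. Let $N_j$ count the revealed signs on arc $j$. Given the learner's random seed and the revealed information, its plan is fixed and the remaining signs are still uniform.

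Take the conditional expectation of the integrand in Lemma 6(i). If $|x-\bar x_j|>Rh$, it is nonnegative, because $\gamma R\ge\mu_1$. Otherwise (16) shows that it is nonnegative in an unrevealed slot and at least $-\mu_1h$ in a revealed one. So the learner's plan for $q_{y_j}$ satisfies

$$\mathbb EJ_{d_g}\ge-\mu_1hT\,\frac{\mathbb EN_j}{k_j}-L_d^2h^2. \tag{18}$$

The numbers $N_j$ do not depend on the task. Suppose that $\sum_j\mathbb EN_j\le\frac{\mu_0}{48\mu_1}\sum_jk_j$. Then for some $j$ and small $h$, the right side of (18) is at least $-\mu_0hT/24$. By (17), the expected excess cost for that task is at least $\mu_0hT/24$, for at least one realization of the signs.

Take $h=25\varepsilon/(\mu_0T)$. By (15) and (2), an $\varepsilon$-accurate learner must reveal at least $c\Phi(\varepsilon)$ signs in expectation. A reading reveals at most one. A flight has bounded length, so it reveals at most $1+C/h$. Both bounds follow. ∎

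**Lemma 8.** *If $\Lambda\ge\Lambda_0$, then for small $\varepsilon$,*

$$N^{\rm det}(\varepsilon)\ge c\,\varepsilon^{-n},\qquad K^{\rm det}(\varepsilon)\ge c\,\varepsilon^{-(n-1)}.$$

*Proof.* Again assume $\mathbb B(0,r_0)\subset\mathcal X$, and take $T$ and $h$ small enough that $2T\sup\sigma+h\le r_0/2$. Choose $e$ so that $e^\top v_0\ge0$ on a set $\mathcal G_0\subset\mathbb B(0,r_0/2)$ that has at least half the volume of this ball.

Run the learner on the constant uncertainty $-b_de/2$, and let $\mathcal Z$ be the set of states it observes. The $h$-neighborhood of $\mathcal Z$ has volume at most $CNh^n$ after $N$ readings, or $CKh^{n-1}$ after $K$ flights. Suppose $N\le ch^{-n}$, or $K\le ch^{1-n}$, with $c$ small. The maps $y\mapsto\bar x_y(t)$ are uniformly bi-Lipschitz. Averaging over $\mathcal G_0$ therefore gives a point $y\in\mathcal G_0$ for which $\bar x_y$ spends time at most $T/2$ in that neighborhood. Set

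$$\phi=\min\big\{\operatorname{dist}(\cdot,\mathcal Z),\ (h-\operatorname{dist}(\cdot,\mathcal A_y))_+\big\}. \tag{19}$$

The uncertainties $d_\phi$ and $d_{-\phi}$ produce the same observations, and hence the same plan for $q_y$. By Lemma 6(i), the average of its two costs is at least $-L_d^2h^2$.

Now use Lemma 6(ii) with a single slot. Taking $S=[0,T]$ for $d_\phi$ and $S=\emptyset$ for $d_{-\phi}$ gives

$$\min J_{d_\phi}\le\frac{\mu_0hT}{25},\qquad \min J_{d_{-\phi}}\le\Big(\frac1{25}-\frac38\Big)\mu_0hT.$$

For small $h$, the average excess cost is at least $\mu_0hT/8$. Taking $h=9\varepsilon/(\mu_0T)$ completes the proof. ∎

### D. Sharp Data Complexity

We can now state the main results. In both theorems, the estimates hold for all sufficiently small $\varepsilon$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $n\ge3$, and let $\Lambda\ge\Lambda_0$, with $\Lambda_0$ from Lemma 6. Then*

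$$N^{\rm ran}(\varepsilon)\asymp\varepsilon^{-n}\int_{\mathcal X}\frac{dx}{1+\sigma(x)/\sqrt\varepsilon},\qquad N^{\rm det}(\varepsilon)\asymp\varepsilon^{-n}.$$

*The randomized rate is attained by taking nonadaptive readings, fitting one model $\hat d\in\mathcal D$, and planning optimally for that model. For this learner, even the expected supremum of the excess cost over all tasks is at most $\varepsilon$. Moreover, $N^{\rm ran}(\varepsilon)=o(N^{\rm det}(\varepsilon))$ if and only if $\mathcal E_0$ has measure zero.*

*Proof.* Apply Lemma 4 at a dyadic accuracy comparable to a small multiple of $\varepsilon$. Lemma 2 bounds the excess cost of all tasks simultaneously. By (2), the change of accuracy costs only a constant factor. Lemmas 7 and 8 give the lower bounds. Finally, $\varepsilon^n\Phi(\varepsilon)\to\operatorname{vol}\mathcal E_0$ by dominated convergence. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\Lambda\ge\Lambda_0$. Suppose that $n\ge4$, that $B$ is constant, that (8) holds, and that $V_f\ge V_0$, with $V_0$ from Lemma 5. Then*

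$$K^{\rm ran}(\varepsilon)\asymp\varepsilon^{-(n-3/2)},\qquad K^{\rm det}(\varepsilon)\asymp\varepsilon^{-(n-1)}.$$

*Proof.* Lemmas 2 and 5 give the upper bounds. Since $\sigma$ is bounded, $\Phi(\varepsilon)\ge c\,\varepsilon^{-(n-1/2)}$. Lemmas 7 and 8 then give the lower bounds. ∎

The metric that supports tracking in [1] also determines the order of the integral in Theorem 1. Let $b_i$ denote the columns of $B$. A *strong CCM* on $\mathcal X$ [2] is a positive definite $C^1$ matrix function $M$ such that, for some $\lambda>0$, at every point of $\mathcal X$,

$$\Big\langle M\frac{\partial b_i}{\partial x}\Big\rangle+\partial_{b_i}M=0\quad(1\le i\le m), \tag{20}$$

$$\zeta^\top MB=0\ \Longrightarrow\ \zeta^\top\Big(\Big\langle M\frac{\partial f}{\partial x}\Big\rangle+\partial_fM+2\lambda M\Big)\zeta\le0. \tag{21}$$

**Corollary 1.** *In addition to the hypotheses of Theorem 1, suppose that $f$ and $B$ are $C^1$ near $\mathcal X$ and admit a strong CCM on $\mathcal X$. If $m=n-1$, suppose also that $\mathcal E_0$ meets the interior of $\mathcal X$. Then*

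$$N^{\rm ran}(\varepsilon)\asymp\begin{cases}\varepsilon^{-n},&m=n,\\ \varepsilon^{-(n-1/2)}\log(1/\varepsilon),&m=n-1,\\ \varepsilon^{-(n-1/2)},&m\le n-2.\end{cases}$$

*If $m\le n-3$, condition (8) holds as well.*

*Proof.* If $m=n$, then $\sigma=0$. Otherwise, fix $x_e\in\mathcal E_0$. The field $f_e(x)=f(x)+B(x)v_0(x_e)$ vanishes at $x_e$. Let $A$ be its Jacobian there. By (20), condition (21) also holds with $f_e$ in place of $f$.

Suppose $w^\top[A\ \ B(x_e)]=0$. Taking $\zeta=M^{-1}w$ at $x_e$ gives $2\lambda\zeta^\top M\zeta\le0$, so $w=0$. Thus $[A\ \ B(x_e)]$ has rank $n$.

Near $x_e$, choose a $C^1$ matrix $B_\perp$ whose columns form an orthonormal basis of the orthogonal complement of the range of $B$. Then $\sigma=|B_\perp^\top f_e|$. The Jacobian of $B_\perp^\top f_e$ at $x_e$ is $B_\perp^\top A$, which has rank $n-m$. The submersion theorem and compactness give $\operatorname{vol}\mathcal E_r\le Cr^{n-m}$. At an interior equilibrium, the submersion theorem also gives the reverse bound for small $r$.

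Now split the integral in Theorem 1 according to the dyadic size of $\sigma$. The integral $\int_{\mathcal X}(\sqrt\varepsilon+\sigma)^{-1}$ has order $\log(1/\varepsilon)$ if $n-m=1$, and order one if $n-m\ge2$. ∎

### E. Discussions

*Fitting the data exactly is not enough.* Let the true uncertainty be the constant $-b_de/2$ from Lemma 8. Let $\mathcal Z$ be any set of at most $ch^{-n}$ readings, however chosen, and construct $y$ and $\phi$ as in (19). The model $d_\phi\in\mathcal D$ has zero training error. By Lemma 6, each of its optimal plans for $q_y$ has $\int\phi(x)\,dt\le hT/20$ for small $h$, whereas $\int\phi(\bar x_y)\,dt\ge hT/2$. Thus $\int|x-\bar x_y|\,dt\ge0.45\,hT$. By Lemma 6(i), the true cost of this plan is at least a constant multiple of $h$, while (12) gives $\bar x_y$ cost zero. The guarantee over all tasks therefore depends on how the model is fitted, as in (7).

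*Small estimation errors are harmless.* Suppose each reading in Lemma 4 has error at most $\bar\delta\le1$. Each coefficient in (5) then changes by at most $C\bar\delta$. Lemma 3, applied to the functions $hH_{h,y}$, gives $\mathbb E\|\sum_y\chi_{h,y}H_{h,y}/P_{h,y}\|_\Gamma\le C$. The bound on the expected excess cost therefore grows by at most $C\bar\delta\log(1/\varepsilon)$.

*The upper bounds allow hard constraints on rate-limited plans.* Lemma 2 controls the cost on all of $\Gamma$, and $V$ may be replaced by any larger constant. A planner may thus optimize over a subset of $\Gamma$ defined by obstacles or a terminal state. Its expected excess cost relative to that subset is again $O(\varepsilon)$.

## IV. Planar Quadrotor Example

The quadrotor of [1] has state $(p_x,p_z,\vartheta,v_x,v_z,\dot\vartheta)$, where $\vartheta$ is its attitude. Its input matrix is constant and spans the last two coordinates. Let $\mathcal X$ be a box on which $|\vartheta|\le\pi/3$. Cut off $f$ outside a neighborhood of $\mathcal X$ so that Assumption 1 holds, and allow the uncertainty to depend on all six states. With $\mathsf g$ denoting gravity, the first four components of $f$ give

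$$\sigma^2=v_x^2+v_z^2+\dot\vartheta^2+(v_z\dot\vartheta-\mathsf g\sin\vartheta)^2\quad\text{on }\mathcal X .$$

On $\mathcal E_r$, the four quantities $v_x,v_z,\dot\vartheta,\vartheta$ are all $O(r)$, so $\operatorname{vol}\mathcal E_r\le Cr^4$. For sufficiently large $\Lambda$ and $V_f$, Theorems 1 and 2 give the following exact orders.

| Observation | Deterministic learner | Randomized learner |
|---|---|---|
| Readings | $\varepsilon^{-6}$ | $\varepsilon^{-11/2}$ |
| Flights | $\varepsilon^{-5}$ | $\varepsilon^{-9/2}$ |

Uniform model accuracy $\varepsilon$ requires order $\varepsilon^{-6}$ readings even with randomization [10]. At the finest level, the learner of Lemma 4 reads every grid node within distance about $\sqrt\varepsilon$ of hover. Elsewhere it selects only a fraction of order $\sqrt\varepsilon/\sigma$ of the nodes.

## V. Conclusions

Under exact execution and exact readings, we determined the data needed to plan under a Lipschitz matched uncertainty in dimension $n\ge3$, for tasks with a sufficiently large Lipschitz bound. Up to constant factors, the nominal dynamics enter only through the least speed $\sigma$. A plant that can stop anywhere can exploit every small feature of the uncertainty, so all of them must be learned. A plant that must keep moving averages these features along its path, and random sampling can take advantage of this.

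The results concern asymptotic data counts, with constants that depend on the dimension. We do not give an efficient method for the fit (7). The lower bounds hold in every dimension, but our randomized upper bound does not cover $(n,m)=(2,1)$. Also open are the sharp number of flights without the extra hypotheses of Theorem 2, and the complexity of a single task that is known before exploration.
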